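# Recovering unobserved interventions from a stack of risk scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk scores prompt interventions that are seldom recorded. Liley's stacking algorithm was designed to work without learning what they are, using only pre-intervention covariates and a binary outcome. We show that its scores can reveal the intervention nonetheless.

As in Liley's model, suppose that the intervention acts only through $p$ recorded covariates and does nothing at the acceptable risk. For an analytic system with exact scores and a deterministic, injective intervention, we prove a dichotomy. Either $p$ stacked interventions determine the effect on every covariate of every patient, among all continuous injective alternatives, or no number of epochs does. One Jacobian determinant of the scores decides which. The first case is generic, and $p-1$ interventions never suffice.

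Near an identified system, and away from the zeros of the determinant, outcomes alone attain, up to a logarithm, the minimax rate available from noisy records of the post-intervention covariates. We also give almost-sure identification results for discontinuous interventions, and for a class of random interventions when the score is recomputed at each consultation. Finally, in identified deterministic systems, the untreated risk can be recovered after drift of any size without a holdout set, at all covariate values that treated patients reach.

## 1 Introduction

A risk score estimates the probability $f(x)$ of an adverse outcome for a patient with covariates $x$. Once it is deployed, doctors act on it, and later data describe the risk after their actions. Refitting the score to such data understates the risk of exactly those patients who were helped (Lenert et al., 2019; Liley et al., 2021). The bias could be undone if we knew how the covariates had been changed, but usually nobody records this.

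Liley (2021) proposed to avoid the question. Each refitted score is added to a *stack*, and experts act on all the scores in turn. If their actions are well-intentioned, risks approach an acceptable level $\rho_{eq}$, up to overshooting. The proposal starts from the observation that one epoch of data cannot identify the intervention. Because the intervention stays unknown, the stack must eventually be restarted from a fresh estimate of the untreated risk. For this Liley suggests a holdout set of patients who are denied the score.

We show that the stack holds much more information than any one epoch. Suppose that one consultation moves a patient from $x$ to $k(x)$, and let $\rho_e(x)$ be the risk after $e$ consultations. Then

$$\rho_e(k(x))=\rho_{e+1}(x).$$

This suggests a rule:

> To learn what was done to a patient, delete the first of their scores, and look for the covariates whose own list of scores is the one that remains.

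We determine when this rule works and how many epochs it needs. With $p$ covariates, $p$ interventions give $p$ nonlinear equations for each patient, and these may have several solutions. Our main result (Theorem 1) is that in a non-degenerate analytic system, only one choice of solutions is continuous, injective and inactive at $\rho_{eq}$. The proof is topological, and rests on part of the same assumption that makes stacking converge.

After reviewing related work (section 2) and fixing notation (section 3), we state our identification results (section 4). We then allow errors in the scores and drift (section 5), and solve a logistic example (section 6). Proofs are in the supplement.

## 2 Related work

Liley et al. (2021) list three remedies for the updating bias: hold patients out, prescribe the interventions, or model them causally with further data (see also Sperrin et al., 2019). Haidar-Wehbe et al. (2022) argue that without further information a holdout set is essentially unavoidable. Their model allows a score to affect risk in any way. Our results show that the structure of Liley's model, in which one response acts repeatedly through recorded covariates, can supply the missing information.

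Performative prediction (Perdomo et al., 2020) studies the same feedback. Mendler-Dünner et al. (2022) identify the effect of a prediction on the outcome, and Zhou and Tchetgen Tchetgen (2024) identify the effect of a hidden treatment from proxies for it. We recover effects on intermediate variables that are never measured after treatment.

The closest mathematics is delay embedding. For generic dynamics in dimension $p$, a state is determined by $2p+1$ successive values of an observed function (Takens, 1981; Aeyels, 1981; Sauer et al., 1991). Barański et al. (2020) reduce this to $p+1$ values for almost every state. Botvinick-Greenhouse et al. (2024) identify dynamics from invariant measures in delay coordinates of higher dimension. With only $p$ values, the rank condition of Hermann and Krener (1977) gives local uniqueness. Our determinant is that rank condition, and our proof of its necessity adapts the standard argument.

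To our knowledge, neither the link with stacking nor the global identification of the dynamics from $p$ delay coordinates has appeared before. No embedding is available here when $p\ge2$, since every score is constant on the whole hypersurface $\{f=\rho_{eq}\}$. We use that hypersurface instead, through a theorem of Newman (1931).

Theorems 2 and 3 use the dimension counting of Sauer et al. and Barański et al.; Sontag (2002) uses a related count to identify parameters. What is new in Theorem 2 is that the dynamics depend on the function being perturbed. Theorem 3 recovers a transition law from mean outcomes. For other treatments of delay coordinates in random systems, see Stark et al. (2003) and Ohkubo (2026).

## 3 Setup

### 3.1 Timing

Covariates lie in a connected open set $\Xi\subseteq\mathbb R^p$. If some covariates, such as age, are known to be unmodifiable, we fix their values and count only the others in $p$.

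In epoch $e=0,1,\dots$ we see a fresh set of patients. A patient with recorded covariates $x$ is moved to unrecorded covariates $G_e(x)$. We then observe an outcome $Y\sim\mathrm{Bernoulli}\{f(G_e(x))\}$, where $f:\Xi\to(0,1)$ is continuous.

An expert shown a score $\rho$ changes $x$ to $g(\rho,x)\in\Xi$. Unless stated otherwise, $g$ is deterministic. Stacking takes

$$G_0(x)=x,\qquad G_{e+1}(x)=g\big(\rho_e(x),G_e(x)\big),$$

where $\rho_e$ is the score fitted to the pairs $(x,Y)$ from epoch $e$.

### 3.2 Preliminaries and algorithm

Our target is the effect of one correctly informed consultation,

$$k(x)=g(f(x),x).$$

If each score is exact, induction gives $G_e=k^e$, the $e$-fold iterate. Hence

$$\rho_0=f,\qquad \rho_{e+1}=\rho_e\circ k. \tag{1}$$

Write

$$\Phi=(\rho_0,\dots,\rho_{p-1}),\qquad \Psi=(\rho_1,\dots,\rho_p),\qquad \Delta=\det D\Phi,$$

so that $\Phi\circ k=\Psi$. Also write $u=\rho_0-\rho_{eq}$ and $\Sigma=\{u=0\}$. Hats will denote estimates. A map is $L$-bi-Lipschitz if it changes all distances by factors between $1/L$ and $L$.

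**Algorithm 1** (recovery of the intervention; inputs $\rho_{eq}$, $L$, $\epsilon$).

1. Run stacking unchanged for epochs $0,\dots,p$, obtaining $\hat\rho_0,\dots,\hat\rho_p$.
2. For a map $k':\Xi\to\Xi$, define
$$J(k')=\sup_x\Big\{\big|\hat\Phi(k'(x))-\hat\Psi(x)\big|+\big(|k'(x)-x|-L|\hat\rho_0(x)-\rho_{eq}|\big)_+\Big\}.$$
3. Return a map $\hat k$ that minimises $J$, to within $\epsilon$, among $L$-bi-Lipschitz maps.

## 4 Identification of the intervention

We begin with three assumptions. Each result says which of them it needs.

**Assumption 1** (No action at the acceptable risk). We have $g(\rho_{eq},x)=x$ for all $x$, and $f$ takes values on both sides of $\rho_{eq}$.

The first clause is part of Liley's definition of a deterministic well-intentioned intervention.

**Assumption 2** (Oracle scores, no drift). The functions $f$ and $g$ do not change between epochs, and $\rho_e=f\circ G_e$ everywhere.

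We relax this in section 5.

**Assumption 3** (Admissibility). The map $k$ is continuous and injective.

This holds, for instance, if $x\mapsto k(x)-x$ has Lipschitz constant below one. We call a map $k':\Xi\to\Xi$ *admissible* if it is continuous and injective and fixes every point of $\Sigma$. A list of scores *determines* $k$ if no other admissible $k'$ has $f\circ(k')^e=\rho_e$ for all listed $e$. The competing maps need not be smooth or of any known form.

### 4.1 Deterministic intervention

**Theorem 1.** Suppose that Assumptions 1–3 hold and that $f$ and $k$ are real-analytic. The following are equivalent:

1. $\Delta$ is not identically zero;
2. the scores $\rho_0,\dots,\rho_p$ determine $k$;
3. the whole sequence $\rho_0,\rho_1,\dots$ determines $k$.

The scores $\rho_0,\dots,\rho_{p-1}$ never determine $k$.

If $f$ and $k$ are definable in an o-minimal structure instead of analytic, statement 2 still holds, provided that $\Delta$ exists and is non-zero on a dense open set.

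Thus the number of interventions needed is exactly $p$ whenever any number suffices, and the criterion involves only the observed scores. The last clause covers continuous models built in finitely many steps from polynomials, exponentials, roots and maxima. When statement 2 holds, all later scores are predicted by (1), so the next epoch provides a check on the model.

For $p\ge2$, the competitors that we construct come from responses $g'$ with $g'(\rho_{eq},x)=x$ and $f\circ g'=f\circ g$. They are therefore exactly as well-intentioned as $g$.

The degenerate case is exceptional, even when $g$ is held fixed.

**Proposition 1.** Suppose that Assumption 2 holds, that $f$ and $g$ are analytic, and that $D_xg$ is invertible. Suppose also that $x,k(x),\dots,k^{p-1}(x)$ are distinct for some $x$. Add $e^{-|x|^2}P(x)$ to $\operatorname{logit}f(x)$, where $P$ is a polynomial of degree at most $2p-1$. Then $\Delta\not\equiv0$ for all $P$ outside a closed set of Lebesgue measure zero.

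With one more epoch, continuity and injectivity can be dropped for almost every risk function, in the following sense.

**Assumption 4** (Typical risk). We have $f=f^\circ+\sum_j\xi_j\phi_j$, where:

- the $\xi_j$ are independent, with densities on $[-1,1]$;
- $f^\circ$ is locally Lipschitz, and $\sum_j(\|\phi_j\|_\infty+\operatorname{Lip}\phi_j)<\infty$;
- no non-zero signed measure with compact support in $\Xi$ integrates every $\phi_j$ to zero.

For example, if $f^\circ$ is bounded away from 0 and 1, the $\phi_j$ may be arbitrarily small multiples of the monomials times $e^{-|x|^2}$.

**Theorem 2.** Suppose that Assumptions 2 and 4 hold. Suppose that $[0,1]\times\Xi$ splits into countably many Borel sets, on each of which $(\rho,x)\mapsto(\rho,g(\rho,x))$ is bi-Lipschitz. Fix $x$ and $d\le p$ such that $g(\rho,x)$ always differs from $x$ in at most $d$ coordinates.

Then, with probability one, the following holds. If $\rho_0(x),\dots,\rho_{d+1}(x)$ are distinct, $k(x)$ is the only point $y$ that differs from $x$ in at most $d$ coordinates and satisfies

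$$\rho_e(y)=\rho_{e+1}(x),\qquad 0\le e\le d.$$

The choice $d=p$ is always allowed. Smaller $d$ shortens the stack even though we do not know which covariates are changed, and these may differ between patients. Threshold rules, such as lowering blood pressure by a fixed amount when it exceeds a limit, are covered. The scores are distinct whenever each step brings the risk strictly closer to $\rho_{eq}$.

### 4.2 Probabilistic intervention

Now let $g$ be random, independently at each consultation. We suppose that the expert evaluates a fixed continuous risk calculator $\rho_0$ on the patient's *current* covariates, which the analyst still never sees. This coincides with stacking when $g$ is deterministic and $\rho_0=f$. For random $g$ it differs from Liley's algorithm, which computes all scores from the initial covariates.

The calculator need not equal $f$. One consultation is a Markov kernel $K$, and the risk after $e$ consultations is $F_e=K^ef$. Put $\Omega=\Xi\setminus\Sigma$.

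**Assumption 5** (Regular random intervention). $K$ is a kernel on $\Omega$ with the following properties.

1. It maps locally Lipschitz functions to locally Lipschitz functions. For $x$ in a compact subset of $\Omega$, the laws $K(x,\cdot)$ are supported in a common compact subset of $\Omega$.
2. No non-zero complex measure $\nu$ with compact support in $\Omega$ satisfies $\nu K=\lambda\nu$ for some $\lambda\in\mathbb C$.

The second property follows from well-intentioned behaviour together with a form of injectivity.

**Lemma 1.** Part 2 of Assumption 5 holds in each of the following cases.

- (a) For some $\gamma>0$, every consultation almost surely multiplies $|u|$ by at most $1-\gamma$, and $K$ maps distinct compactly supported distributions to distinct distributions.
- (b) The patient moves to $k(x)$ with probability $a(x)>0$ and otherwise stays at $x$. Here $a$ is continuous, $k:\Omega\to\Omega$ is continuous and injective, and $|u\circ k|<|u|$.

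**Theorem 3.** Let $K$ be a fixed kernel satisfying Assumption 5, and let $f$ satisfy Assumption 4. Fix $x\in\Omega$ and $m\ge0$. Let $\{Q_t:t\in T\}$, with $T\subseteq\mathbb R^d$ Borel, be a family of compactly supported distributions on $\Omega$ that contains $K(x,\cdot)$. Suppose that $t\mapsto\int\psi\,dQ_t$ is locally Lipschitz for each locally Lipschitz $\psi$.

Then, with probability one, $K(x,\cdot)$ is the only member $Q$ of the family with

$$\int F_e\,dQ=F_{e+1}(x),\qquad m\le e\le m+d.$$

No parametric model links the values of $t$ for different patients. In case (b) of Lemma 1 we have $d=p+1$, and we recover both the effect of treatment and the probability of complying with it. Applying the theorem on a countable dense set determines all of $K$ by continuity.

## 5 Robustness

### 5.1 Robustness to error in estimation

Errors in the scores matter twice: they disturb the equations we solve, and they change what the experts do. We allow for both.

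Let $\Xi=(0,1)^p$ and let $s\ge2$ be an integer. Fix an analytic reference system $(f^\circ,g^\circ)$ satisfying Assumption 1, with bounded derivatives up to order $s$. Suppose that $f^\circ$ is bounded away from 0 and 1, that $k^\circ$ is bi-Lipschitz, and that $\Delta^\circ\not\equiv0$. Proposition 1 supplies such systems, for instance with $g^\circ(\rho,x)_i=x_i-c(\rho-\rho_{eq})x_i(1-x_i)$ and small $c>0$.

Let $A\subset\Xi$ be compact, with non-empty interior, and with $\Delta^\circ\circ k^\circ\ne0$ on $A$. It may cover all but an arbitrarily small part of $\Xi$. Let $\mathcal U_\delta$ consist of the systems $(f,g)$ with $g(\rho_{eq},x)=x$ that lie within $\delta$ of the reference system in $C^s$ norm. These need not be analytic.

**Theorem 4.** There are $L,\delta,C>0$ with the following properties.

- (a) Let $(f,g)\in\mathcal U_\delta$ and $0\le\epsilon\le\delta$. Let $G_e$ be the intervention induced by the fitted scores. If $\|\hat\rho_e-f\circ G_e\|_\infty\le\epsilon$ for $e\le p$, then Algorithm 1 gives $\sup_A|\hat k-k|\le C\epsilon$.
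- (b) Suppose that each epoch supplies $n$ independent patients, with covariate density bounded above and away from zero. Then the scores can be fitted so that, uniformly over $\mathcal U_\delta$,
$$\sup_A|\hat k-k|=O_P\big\{(\log n/n)^{s/(2s+p)}\big\}.$$
- (c) Fix $E$. Consider any procedure that uses the same number of patients, shows at most $E$ scores of its choosing for each, and also records the post-intervention covariates with standard Gaussian errors. For some system in $\mathcal U_\delta$, its error on $A$ is at least $c\,n^{-s/(2s+p)}$ with probability at least $1/4$. The constant $c>0$ depends on neither $n$ nor the procedure.

Noisy measurement of the treated covariates could therefore improve the constant, but not the exponent.

### 5.2 Robustness to drift

Let the untreated risk drift to a new function $f^*$, by any amount. The deployed score $\rho_0$ is a fixed continuous function taking values on both sides of $\rho_{eq}$, and it still defines $u$ and $\Sigma$.

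If $g$ is unchanged, the existing exact stack still acts as $k^e$ at depth $e$. If $g$ has also drifted, we use the calculator as in section 4.2, and write $k$ or $K$ for the new effect of one consultation. Let $F_e$ be the new risk at depth $e$. Several depths can be observed in one epoch by random allocation. We say that a consultation *does not overshoot* if it preserves the sign of $u$.

**Theorem 5.** Fix $m\ge1$, so that every patient receives at least one consultation.

- (a) If $k$ is admissible and known, for instance from Theorem 1, then $F_m$ determines $f^*$ on $k^m(\Xi)$. Among analytic functions, it determines $f^*$ everywhere.
- (b) Let $f^*$ and $k$ be analytic and both unknown, with $k$ admissible and not overshooting. Suppose that $\det D(F_m,\dots,F_{m+p-1})\not\equiv0$. Then $F_m,\dots,F_{m+p}$ determine $k$ among admissible maps that do not overshoot, and hence determine $f^*$ as in (a).
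- (c) Let $K$ be known, for instance from Theorem 3. Suppose that it does not overshoot and moves each $x$ by at most a constant times $|u(x)|$. Suppose that $u$ is analytic, with $\nabla u\ne0$ somewhere on $\Sigma$. Then $F_m$ determines $f^*$ among analytic functions.

Part (b) uses no untreated patient, past or present. Its determinant condition is generic in $f^*$ when $Dk$ is invertible and some orbit has $p$ distinct points: apply Proposition 1 with $g(\rho,x)=k(x)$. The recovery in (a) is stable.

**Corollary 1.** In the setting of Theorem 4(a), let $1\le m\le p+1$, let $f^*$ be Lipschitz, and suppose that $\|\hat F-f^*\circ G_m\|_\infty\le\epsilon$. Whenever $x,k(x),\dots,k^{m-1}(x)\in A$,

$$\big|\hat F(x)-f^*(\hat k^m(x))\big|\le C'\epsilon,$$

where $C'$ does not depend on $x$ or $\epsilon$.

So the naively refitted score $\hat F$ has the right values at the wrong covariates. Assigning the value $\hat F(x)$ to the point $\hat k^m(x)$ removes the updating bias.

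## 6 Applications

Let $x_i>0$ be the excess of the $i$th risk factor over its ideal value. Suppose that risk is logistic and that treatment changes each excess proportionally:

$$\operatorname{logit}f(x)=b+\sum_i\beta_ix_i,\qquad g(\rho,x)_i=x_i\{1-c_i(\rho-\rho_{eq})\}.$$

Take $\beta_i>0$, $b<\operatorname{logit}\rho_{eq}$ and $0<c_i\le1/(2+|b|)$. We show in section S2 that $k$ is a bijection of $(0,\infty)^p$ and that

$$\Delta=\prod_{i<j}(c_j-c_i)\;\prod_i\beta_i\;\prod_{e=0}^{p-1}\rho_e(1-\rho_e)(\rho_{eq}-\rho_e)^{p-1-e}. \tag{2}$$

By Theorem 1, the intervention is identified exactly when the risk factors respond at different rates $c_i$. The analyst need not know that the response is proportional. Since $k$ is onto, any later drift in $f$ can then be recovered everywhere.

In contrast, suppose that a logistic risk is paired with a shift depending only on the score, as in Liley's deterministic demonstration. Then every score is a function of $\beta\cdot x$, and $\Delta\equiv0$ for $p\ge2$.

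## 7 Discussion

Stacking was introduced as a way to do without knowledge of the intervention. In non-degenerate systems it is also an experiment that reveals the intervention, and so permits a restart without a holdout set.

The results have real limits. All effects must pass through recorded covariates, and the response must be the same at each consultation. Formula (2) shows that the inversion is poorly conditioned near $\rho_{eq}$, or when risk factors respond similarly, so only a few modifiable covariates are likely to be recoverable in practice. We have not shown that Algorithm 1 can be computed efficiently.

For random interventions we prove identification only, within a finite-dimensional family for each patient. Whether a random intervention can be identified when all scores are computed from the initial covariates remains open.

---

# Supplementary Materials

## S1 Proofs

We use four known results.

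- **Invariance of domain.** A continuous injection from an open subset of $\mathbb R^p$ into $\mathbb R^p$ is an open map.
- **Newman's theorem** (Newman, 1931; Dress, 1969). If a homeomorphism of finite order of a connected manifold fixes a non-empty open set pointwise, it is the identity.
- **Uniform finiteness** (van den Dries, 1998, chapter 3). For a map definable in an o-minimal structure, the number of isolated points in a fibre is bounded over all fibres. The restriction of an analytic map to a closed cube inside its domain is definable in such a structure (van den Dries and Miller, 1994).
- **Uniform regression rate** (Stone, 1982). For bounded responses on a cube, with design density bounded above and away from zero, a regression function can be estimated with uniform error $O_P\{(\log n/n)^{s/(2s+p)}\}$, uniformly over any ball in $C^s$.

### S1.1 A rigidity lemma

Call a continuous map $\Phi:\Xi\to\mathbb R^p$ *almost finite* if there is a dense open set $R\subseteq\Xi$ with the following property. Every point of $\Xi$ has a neighbourhood $B$ and an integer $M\ge1$ such that each fibre of $\Phi$ has at most $M$ points in $B\cap R$.

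An analytic map with $\det D\Phi\not\equiv0$ is almost finite. Indeed, $R=\{\det D\Phi\ne0\}$ is open and dense, its points are isolated in their fibres, and uniform finiteness applies on a small closed cube. The same argument applies to a continuous definable map whose determinant is non-zero on a dense open set, because definable maps are $C^1$ on a dense open set.

**Lemma S1.** Let $u:\Xi\to\mathbb R$ be continuous and take both signs, with zero set $\Sigma$. Let $\Phi$ be almost finite, and let $k,k'$ be admissible. If $\Phi\circ k=\Phi\circ k'$ and $\operatorname{sign}(u\circ k)=\operatorname{sign}(u\circ k')$, then $k=k'$.

*Proof.* By invariance of domain, $W=k(\Xi)$ is open and connected, and

$$h=k'\circ k^{-1}:W\to\Xi$$

is continuous, injective and open. The map $h$ preserves $\Phi$ and the sign of $u$. It fixes each point of $\Sigma\subseteq W$. We must show that $h$ is the identity.

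*Step 1: $h$ has finite order near each of its fixed points.* Let $h(z)=z$. Choose $B$ and $M$ for $z$, with $B\subseteq W$, and put $N=M!$. By continuity there is a connected open set $U\ni z$ with $h^i(U)\subseteq B$ for $0\le i\le N$.

Each $h^i$ is continuous and open on $U$. So the points $y\in U$ for which $y,h(y),\dots,h^M(y)$ all lie in $R$ are dense in $U$. For such a $y$, these $M+1$ points lie in one fibre of $\Phi$, and two of them must coincide. Injectivity gives $h^j(y)=y$ for some $1\le j\le M$, and hence $h^N(y)=y$.

By continuity, $h^N$ is the identity on $U$. The set $V=\bigcup_{i<N}h^i(U)$ is open, and it is connected because each $h^i(U)$ is connected and contains $z$. We have $h(V)=V$, and $h^N$ is the identity on $V$.

*Step 2: $h$ fixes a non-empty open set pointwise.* This is clear if $\Sigma$ has interior. Otherwise the closures of $\{u>0\}$ and $\{u<0\}$ cover the connected set $\Xi$, so they meet at some $z\in\Sigma$. Take $V\ni z$ from Step 1, and define on $V$

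$$\tilde h(y)=\begin{cases}h(y),&u(y)\ge0,\\ y,&u(y)\le0.\end{cases}$$

The two formulas agree on $\Sigma$, so $\tilde h$ is continuous. Since $h$ preserves the sign of $u$, the map $\tilde h^N$ is the identity. Thus $\tilde h$ is a homeomorphism of $V$ of finite order that fixes the non-empty open set $V\cap\{u<0\}$. By Newman's theorem it is the identity. Hence $h$ fixes the non-empty open set $V\cap\{u>0\}$.

*Step 3: continuation.* Let $O$ be the interior of the fixed set of $h$, and let $z\in W$ lie in its closure. Then $h(z)=z$, and the neighbourhood $V$ from Step 1 meets $O$. By Newman's theorem, $h$ is the identity on $V$, so $z\in O$. Thus $O$ is non-empty, open and closed in $W$, and so equals $W$. ∎

### S1.2 Theorem 1 (deterministic formulation)

*1 implies 2.* Let $k'$ be admissible and reproduce $\rho_0,\dots,\rho_p$. For $e<p$,

$$\rho_{e+1}=f\circ(k')^{e}\circ k'=\rho_e\circ k'.$$

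So $\Phi\circ k'=\Phi\circ k$, and the first coordinate gives $u\circ k'=u\circ k$. Lemma S1 now yields $k'=k$. This also proves the definable case. That 2 implies 3 is immediate.

*Construction of competitors.* Let $I$ be a set of indices. Suppose that some coordinate box in $k(\Xi)\setminus\Sigma$ has coordinates $y_1,\dots,y_p$ in which $\rho_e$ does not depend on $y_p$, for each $e\in I$. Take a smooth $\psi\not\equiv0$ with compact support in the box. Let $h_t$ be the flow of $\psi\,\partial/\partial y_p$, extended by the identity.

Then $k'=h_1\circ k$ is admissible and differs from $k$. It satisfies $\rho_e\circ k'=\rho_{e+1}$ for $e\in I$. By induction, $k'$ reproduces $\rho_0,\dots,\rho_j$ if $I=\{0,\dots,j-1\}$, and reproduces every score if $I$ contains every index.

The compact set $f(k^{-1}(\operatorname{supp}\psi))$ omits $\rho_{eq}$. Choose a smooth $\chi$ equal to 1 on this set, with $\chi(\rho_{eq})=0$. Then $g'(\rho,x)=h_{\chi(\rho)}(g(\rho,x))$ induces $k'$. If $0\in I$, it also satisfies $f\circ g'=f\circ g$.

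*Fewer interventions never suffice.* The map $(\rho_0,\dots,\rho_{p-2})$ has constant rank, at most $p-1$, on a dense open set. The rank theorem gives a box as above with $I=\{0,\dots,p-2\}$.

*3 implies 1.* Suppose that $\Delta\equiv0$. Let $j\le p-1$ be the least index such that $\nabla\rho_0,\dots,\nabla\rho_j$ are dependent everywhere. By analyticity, $\nabla\rho_0,\dots,\nabla\rho_{j-1}$ are independent on a dense open set $R$. There $\nabla\rho_j$ lies in their span.

Since $\rho_{e+i}=\rho_e\circ k^i$, the chain rule gives

$$\nabla\rho_{j+i}\in\operatorname{span}(\nabla\rho_i,\dots,\nabla\rho_{j+i-1})\quad\text{on }k^{-i}(R).$$

Each set $k^{-i}(R)$ is open and dense, because $k$ is continuous and open. By induction, each $\nabla\rho_e$ lies in the span of $\nabla\rho_0,\dots,\nabla\rho_{j-1}$ on a dense set, and hence by continuity throughout $R$.

Choose a box in $R\cap k(\Xi)\setminus\Sigma$ whose first $j$ coordinates are $\rho_0,\dots,\rho_{j-1}$. No score depends on its last coordinate. The construction then gives a competitor that reproduces every score, so statement 3 fails. ∎

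### S1.3 Proposition 1 (genericity)

For a list of scores $r$, put $H_0(r,x)=x$ and $H_{e+1}(r,x)=g(r_e,H_e(r,x))$. Then $\rho_e(x)=f(H_e(\Phi(x),x))$ for $e<p$, and $H_e$ involves only $r_0,\dots,r_{e-1}$. Differentiating through $r$ therefore adds only multiples of earlier rows to row $e$ of $D\Phi$. Writing $x_e=k^e(x)$, we obtain

$$\Delta(x)=\det\Big[\nabla f(x_e)^{\mathsf T}D_xH_e(r,x)\Big]_{e=0}^{p-1},\qquad r=\Phi(x). \tag{S1}$$

Fix $x$ with $x_0,\dots,x_{p-1}$ distinct. For the perturbed system, $\Delta(x)$ is an analytic function of the coefficients of $P$. It suffices to show that this function is non-zero somewhere. Take

$$P(y)=\sum_e\langle v_e,y-x_e\rangle\prod_{j\ne e}\frac{|y-x_j|^2}{|x_e-x_j|^2}.$$

This has degree at most $2p-1$, with $P(x_e)=0$ and $\nabla P(x_e)=v_e$. So the points $x_e$, their scores and the invertible matrices $D_xH_e$ are unchanged. The vectors $v_e$ can then be chosen to make the matrix in (S1) the identity. ∎

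### S1.4 Theorem 2 (discontinuous and sparse interventions)

**Lemma S2.** Let $f$ satisfy Assumption 4, let $T\subseteq\mathbb R^l$ be Borel, and let $N>l$. For $t\in T$, let $\Lambda_t\psi\in\mathbb R^N$ be the integrals of $\psi$ against $N$ linearly independent, compactly supported signed measures. Suppose that $b:T\to\mathbb R^N$ is locally Lipschitz, and that $t\mapsto\Lambda_t\psi$ is locally Lipschitz for each locally Lipschitz $\psi$. Then almost surely no $t\in T$ satisfies $\Lambda_tf=b(t)$.

*Proof.* No non-trivial combination of the $N$ measures annihilates every $\phi_j$. So for each $t$ there is a set $I$ of $N$ indices for which the matrix $M_I(t)$, with columns $\Lambda_t\phi_j$ for $j\in I$, is invertible. There are countably many such sets, so we may fix $I$ and consider only those $t$ for which $M_I(t)$ is invertible.

Condition on the $\xi_j$ with $j\notin I$, and put $\tilde f=f^\circ+\sum_{j\notin I}\xi_j\phi_j$. The equation becomes

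$$\xi_I=M_I(t)^{-1}\{b(t)-\Lambda_t\tilde f\}.$$

The right side is a locally Lipschitz function of $t$, so its image is Lebesgue-null in $\mathbb R^N$. The vector $\xi_I$ has a density, and so almost surely avoids this image. The event in question is the projection of a Borel set, hence universally measurable, and Fubini's theorem completes the proof. ∎

To prove the theorem, consider parameters $(r,y)$. Here $r\in[0,1]^{d+2}$, and $y\in\Xi$ lies in one of the finitely many $d$-dimensional coordinate planes through $x$. Define

$$x_0=x,\quad x_{e+1}=g(r_e,x_e),\qquad y_1=y,\quad y_{e+1}=g(r_e,y_e).$$

These points do not depend on $f$. Split the parameters into countably many Borel parts, according to the plane containing $y$ and the pieces containing each $(r_e,x_e)$ and $(r_e,y_e)$. On each part, all the points are Lipschitz functions of $(r,y)$.

Suppose that the scores $r_e=\rho_e(x)$ are distinct and that $y\ne k(x)$ is a false solution. Then $y_1\ne x_1$, and

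$$f(x_e)=r_e\quad(0\le e\le d+1),\qquad f(y_e)=r_e\quad(1\le e\le d+1).$$

Points with different indices are distinct, because their risks differ. There are two cases.

*Case 1: $y_e\ne x_e$ for every $e$.* We have $2d+3$ conditions on $f$ at distinct points, and $2d+2$ parameters. Point masses at distinct points are linearly independent. Lemma S2, applied on each part, shows that almost surely this case does not occur.

*Case 2: $y_j=x_j$ for some $j\ge2$.* Fix $j$, and compare two such parameters $(r,y)$ and $(r',y')$ in the same part. The bi-Lipschitz bounds give

$$|y_e-y_e'|\le C(|r-r'|+|y_{e+1}-y_{e+1}'|),\qquad |y_j-y_j'|=|x_j-x_j'|\le C|r-r'|.$$

So $y$ is a Lipschitz function of $r$, and the parameters project injectively onto a Borel subset of $\mathbb R^{d+2}$. The distinct points $x_0,\dots,x_{d+1},y_1$ give $d+3$ conditions on $f$. Lemma S2 excludes this case too. ∎

### S1.5 Lemma 1 and Theorem 3 (probabilistic formulation)

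*Proof of Lemma 1.* Suppose that $\nu K=\lambda\nu$, where $\nu\ne0$ has compact support $S\subset\Omega$.

In case (a), $\nu K$ is supported where $|u|\le(1-\gamma)\max_S|u|$. This forces $\lambda=0$. The real and imaginary parts of $\nu$ then have total mass zero. Each is therefore a multiple of a difference of two compactly supported distributions with the same image under $K$. Both parts vanish, which is a contradiction.

In case (b), the equation says that the push-forward of $a\nu$ under $k$ equals $(\lambda-1+a)\nu$. This push-forward has support exactly $k(S)$, so $k(S)\subseteq S$. A point of $S$ minimising $|u|$ now gives a contradiction. ∎

*Proof of Theorem 3.* Put $\nu_t=Q_t-K(x,\cdot)$, and restrict to the relatively open set of $t$ with $\nu_t\ne0$. Since $F_{e+1}=KF_e$, a false solution must satisfy

$$\int f\,d(\nu_tK^e)=0,\qquad m\le e\le m+d.$$

These $d+1$ measures have compact support. Suppose that they were dependent. Then $\nu_t(K-\lambda_1)\cdots(K-\lambda_j)=0$ for some $j\ge1$ and some complex numbers $\lambda_i$. The last non-zero partial product would contradict part 2 of Assumption 5.

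Finally, if $\psi$ is locally Lipschitz then so is $K^e\psi$, and hence so is $t\mapsto\int K^e\psi\,d\nu_t$. Lemma S2 applies with $l=d$ and $N=d+1$. ∎

### S1.6 Theorem 4 (error in estimation)

The constant $C$ may change from line to line. Since $s\ge2$, the maps $k$, $\Phi$ and $\Psi$ of a system in $\mathcal U_\delta$ are within $C\delta$ of their reference versions in $C^1$ norm. As $\Xi$ is convex, we can fix $L$ so that, for all small $\delta$, the functions $f$ and $g$ are $L$-Lipschitz and $k$ is $L$-bi-Lipschitz. We write $\rho_e=f\circ k^e$ for the exact scores.

**(a)** Put $d_e=\|G_e-k^e\|_\infty$. Then $d_0=0$, and

$$\|\hat\rho_e-\rho_e\|_\infty\le\epsilon+Ld_e,\qquad d_{e+1}\le L(\epsilon+Ld_e+d_e).$$

Hence

$$\|\hat\rho_e-\rho_e\|_\infty+d_{e+1}\le C\epsilon,\qquad e\le p. \tag{S2}$$

Also $|k(x)-x|=|g(f(x),x)-g(\rho_{eq},x)|\le L|f(x)-\rho_{eq}|$. So $J(k)\le C\epsilon$, and therefore $J(\hat k)\le C\epsilon$. With (S2), this gives

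$$\|\Phi\circ\hat k-\Phi\circ k\|_\infty\le C\epsilon,\qquad |\hat k(x)-x|\le L|f(x)-\rho_{eq}|+C\epsilon. \tag{S3}$$

We claim that $\|\hat k-k^\circ\|_\infty\to0$ as $\delta\to0$, uniformly over the systems, errors and outputs allowed. Take any sequence of outputs with $\delta\to0$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to an $L$-bi-Lipschitz map $k_\infty$ into the closed cube. Its image is open, and so lies in $\Xi$. By (S3), $k_\infty$ fixes $\{f^\circ=\rho_{eq}\}$ and satisfies $\Phi^\circ\circ k_\infty=\Phi^\circ\circ k^\circ$. Lemma S1 gives $k_\infty=k^\circ$, which proves the claim.

Let $\sigma>0$ be the least singular value of $D\Phi^\circ$ on $k^\circ(A)$. Choose $\tau>0$ so that, for each $x\in A$, the ball $B_x$ of radius $\tau$ about $k^\circ(x)$ lies in $\Xi$, and $\|D\Phi^\circ-D\Phi^\circ(k^\circ(x))\|\le\sigma/4$ on $B_x$. For small $\delta$ we also have $\|D\Phi-D\Phi^\circ\|\le\sigma/4$. Integrating along segments gives

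$$|\Phi(y)-\Phi(y')|\ge\tfrac{\sigma}{2}|y-y'|,\qquad y,y'\in B_x.$$

By the claim, both $\hat k(x)$ and $k(x)$ lie in $B_x$ when $\delta$ is small. Part (a) now follows from (S3).

**(b)** Suppose that the earlier fitted scores lie in fixed $C^s$ balls. By the chain rule, so does the regression function $f\circ G_e$ of epoch $e$. Given the past, we can therefore estimate it at the uniform regression rate.

Replace the estimate by a nearly closest $[0,1]$-valued member of that ball. This changes the error by at most a constant factor, and continues the induction. There are only $p+1$ epochs, so (a) gives the result.

**(c)** Choose a closed ball in $A$ on which $f^\circ\ne\rho_{eq}$. Pack it with $M\asymp\eta^{-p}$ disjoint balls $B_v$, of radius $\eta$ and centres $z_v$. Let $\psi$ be smooth and supported in the open unit ball, with $\psi(0)=1$. For a unit vector $w$, put

$$g_v(\rho,x)=g^\circ(\rho,x)+c_0(\rho-\rho_{eq})\,\eta^s\,\psi\{(x-z_v)/\eta\}\,w.$$

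For a small fixed $c_0>0$ and all small $\eta$, the map $g_v$ takes values in $\Xi$ and $(f^\circ,g_v)\in\mathcal U_\delta$. Its intervention differs from $k^\circ$ at $z_v$ by at least a constant times $\eta^s$.

Let $P_0$ and $P_v$ be the laws of the data under $g^\circ$ and $g_v$. Condition on a patient's initial covariates and scores. Under $g^\circ$, their consultations begin in at most $E$ of the balls. If none begins in $B_v$, their data have the same law in both systems. Otherwise their final covariates differ by at most $C\eta^s$, so the Bernoulli and Gaussian observations contribute at most $C\eta^{2s}$ to the Kullback–Leibler divergence. The chain rule gives

$$\sum_v\mathrm{KL}(P_0\|P_v)\le Cn\eta^{2s}.$$

Take $\eta$ to be a small multiple of $n^{-1/(2s+p)}$. Then some $v$ has divergence at most $1/2$, and hence total variation distance at most $1/2$ by Pinsker's inequality. Under one of these two systems, any estimator errs by at least half their separation with probability at least $1/4$. ∎

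### S1.7 Theorem 5 and Corollary 1 (drift)

**(a)** We have $F_m=f^*\circ k^m$, which gives $f^*$ on $k^m(\Xi)$. This set is open and non-empty, so the identity theorem gives the analytic case.

**(b)** Suppose that $(f',k')$ produces the same risks at depths $m,\dots,m+p$. Then $F_e\circ k'=F_{e+1}=F_e\circ k$ for $m\le e<m+p$. The map $(F_m,\dots,F_{m+p-1})$ is almost finite, and both $k$ and $k'$ preserve the sign of $u$. Lemma S1 gives $k'=k$, and (a) applies.

**(c)** It suffices to show that $K^m\psi\not\equiv0$ for each analytic $\psi\not\equiv0$. Near a point of $\Sigma$ where $\nabla u\ne0$, use $u$ as an analytic coordinate. Write $\psi=u^j\chi$, where $j\ge0$ and the analytic function $\chi$ does not vanish identically on this part of $\Sigma$. Choose $z\in\Sigma$ there with $\chi(z)\ne0$, and a ball $B$ about $z$ on which $\chi$ has constant sign.

Near $z$, each consultation multiplies the distance to $z$ by at most a constant. So if $u(x)>0$ and $x$ is close enough to $z$, the law $K^m(x,\cdot)$ is concentrated on $B\cap\{u>0\}$. There $\psi$ is non-zero and of constant sign. Hence $K^m\psi(x)\ne0$. ∎

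*Proof of Corollary 1.* By Theorem 4(a), for $e<m$,

$$|\hat k^{e+1}(x)-k^{e+1}(x)|\le L|\hat k^e(x)-k^e(x)|+C\epsilon.$$

Together with (S2), this gives $|\hat k^m(x)-G_m(x)|\le C\epsilon$. The result follows because $f^*$ is Lipschitz and $|\hat F(x)-f^*(G_m(x))|\le\epsilon$. ∎

## S2 Details of the example

Fix $y\in(0,\infty)^p$. We have $k(x)=y$ exactly when $x_i=y_i/(1-c_iw)$, where $w\in(-\rho_{eq},1-\rho_{eq})$ solves

$$\operatorname{logit}(\rho_{eq}+w)-b-\sum_i\frac{\beta_iy_i}{1-c_iw}=0.$$

The left side runs from $-\infty$ to $\infty$, so a root exists. At a root, put $\ell=\operatorname{logit}(\rho_{eq}+w)$. Since $c_i/(1-c_iw)\le1/(1+|b|)$, the derivative there is at least

$$2+2\cosh\ell-\frac{\ell-b}{1+|b|}>0.$$

The root is therefore unique, and $k$ is a bijection.

In (S1), the entry in row $e$ and column $i$ is $\rho_e(1-\rho_e)\beta_i\,\pi_e(c_i)$, where

$$\pi_e(c)=\prod_{j<e}\{1+c(\rho_{eq}-\rho_j)\}.$$

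This polynomial has degree at most $e$, and its coefficient of $c^e$ is $\prod_{j<e}(\rho_{eq}-\rho_j)$. The Vandermonde determinant gives (2). No factor $\rho_{eq}-\rho_e$ vanishes identically, because $k$ is onto. Hence $\Delta\not\equiv0$ exactly when the $c_i$ are distinct.
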